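# Minimal Latency of Multi-Sensor Packetization over an ARQ Link: An Exact Heavy-Traffic Law That Counts the Headers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A gateway forwards the symbols of $M$ Poisson sensors over one slotted erasure link with instantaneous acknowledgments. Each symbol must reach the correct output stream, in order and without error, and all addressing information must cross the same link. We determine the minimal mean delay over all packetization and coding policies as the spare capacity $\epsilon$ tends to zero. The symbols are assumed independent and uniform, the sensor rates lie within a fixed ratio of each other, and the two ends may share randomness.

The minimum is asymptotic to Kingman's formula multiplied by $zK_2(z)/(2K_1(z))$, uniformly in $M$. Here $K_1,K_2$ are modified Bessel functions, and $z$ is an explicit multiple of $M_e\sqrt\epsilon$, where $M_e$ is the exponential of the order-$1/3$ Rényi entropy of the traffic shares. Headers are therefore asymptotically free exactly when $M\sqrt\epsilon\to0$. When $M\sqrt\epsilon\to\infty$, they force a delay of order $M/\sqrt\epsilon$. The limit is approached by a policy that announces compressed schedules and adapts their precision to the backlog.

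## I. Introduction

At the entry point of a sensor network, measurements from many sources share one link. The receiver must learn their values, and also which source produced each of them. Headers that carry this information consume capacity. Holding symbols back allows fewer header bits per symbol, but it also delays them.

Razi, Afghah and Abedi [1] studied this trade-off for a Poisson stream sent with Automatic Repeat Request (ARQ) and zero error tolerance. They bundle symbols with a timer, attach a fixed header, approximate the waiting time by Kingman's formula [2], and optimize the timer. Their analysis raises a more basic question: how small can the delay be when the headers and the bundling rule are both free to be designed?

The information-theoretic side of this question goes back to Gallager [3]. He showed that a Poisson source with mean backlog $d$ needs at least $-\ln(1-e^{-d})$ nats of protocol information per message, and he gave strategies for many sources. Rohrs [4] continued the study of lower bounds. Humblet [5] studied how a concentrator should encode protocol information to keep queuing delay small, and his problem is the closest to ours. Ephremides and Hajek [6] survey the subject. Later work treats the cost of a single asynchronous burst [7] and the rate needed to track or control a process causally [8]–[10]. In those formulations, payloads and headers do not compete in a common queue. We know of no earlier matching bounds for the concentrator problem.

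This paper solves that problem to leading order in heavy traffic. The setting is $M$ Poisson sensors with comparable rates and uniform $N$-bit symbols, an erasure link with fixed-length words, and shared randomness. Let $\mu$ be the capacity in symbols per slot, $\mu-\epsilon$ the total arrival rate, and $\sigma^2$ the limiting variance per slot of arrivals minus service. For traffic shares $\pi_1,\dots,\pi_M$, put $M_e=(\sum_k\pi_k^{1/3})^{3/2}$, which equals $M$ for equal shares. We prove that, uniformly in $M$ as $\epsilon\to0$, the minimal delay satisfies

$$
D^*\sim\frac{\sigma^2}{2\mu\epsilon}\cdot\frac{zK_2(z)}{2K_1(z)},\qquad z=\frac{4M_e}{\sigma^2}\sqrt{\frac{\kappa\mu\epsilon}{N\ln2}}. \tag{1}
$$

Here $\kappa=8\omega^3/27\approx3.787$, and $-\omega\approx-2.338$ is the largest zero of the Airy function $\mathrm{Ai}$.

The formula reflects a coupling between the queue and the headers. When $v$ symbols are waiting, addressing costs about $\kappa M_e^2/v^2$ nats per symbol. A short queue thus produces long headers, which lengthen the queue again.

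Two difficulties arise in proving this. First, a policy might send coded combinations of waiting symbols ahead of time, hoping to gain both the cheap headers of a long queue and the small workload of a short one. We exclude this by bounding the header cost in terms of the receiver's remaining uncertainty. Second, when $M$ is of order $\epsilon^{-1/2}$, only a bounded number of header bits can be afforded during one symbol's sojourn. Our headers therefore describe future service, over intervals much longer than the delay.

Several tools are borrowed. Tracking the growth of a conditional entropy is standard in causal rate-distortion theory [8]. The resampling step of our policy is a backward test channel in the spirit of Burke's theorem [11], and we encode it with a lemma of Li and El Gamal [12]. The Airy function enters through the classical ground state of a linear potential [13]. We also use flag framing as in HDLC, Kingman's moment bound [14], and the generator method for steady-state approximation [15].

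Section II gives the model. Section III bounds the delay of an arbitrary policy from below. Section IV states the main theorem and constructs a matching policy. Section V evaluates the formula, and Section VI concludes. Three proofs are deferred to the Appendix.

## II. System Model

Logarithms are natural unless marked otherwise. For a nonnegative process $X_t$ we write $\langle X\rangle=\limsup_{n}\frac1n\sum_{t\le n}\mathbb E X_t$. Table I lists the main parameters.

**Table I. Notation.**

| Parameter | Description |
|---|---|
| $N$, $\ b=N\ln2$ | symbol size in bits and in nats |
| $L$, $\ \alpha$ | link word size and word success probability |
| $\mu=\alpha L/N$ | capacity in symbols per slot |
| $\lambda=\mu-\epsilon$ | total arrival rate |
| $\sigma^2=\mu+\alpha(1-\alpha)L^2/N^2$ | limiting variance of the net input |
| $\pi_k$ | traffic share of sensor $k$ |
| $\Sigma=\sum_k\pi_k^{1/3}$, $\ M_e=\Sigma^{3/2}$ | $M_e$ is the effective number of sensors |
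| $c_\epsilon=\kappa\mu M_e^2\epsilon/b$ | header load parameter |

Sensor $k\in\{1,\dots,M\}$ produces symbols according to a Poisson process of rate $\lambda\pi_k$. We assume $\sum_k\pi_k=1$ and $\max_k\pi_k\le r_0\min_k\pi_k$, so that $M_e\asymp M$. The symbols $S_{k,i}$ are uniform on $\{0,1\}^N$. Let $A_k(t)$ count the arrivals of sensor $k$ in $[0,t]$, and put $A(t)=\sum_kA_k(t)$ and $a_t=A(t)-A(t-1)$.

At each time $t=1,2,\dots$ the gateway sends an $L$-bit word. There is no separate idle signal. With probability $\alpha\in(0,1]$ the output $Y_t$ equals the word, and we set $G_t=1$. Otherwise $Y_t$ is an erasure and $G_t=0$. The two ends share a random variable $U$. The arrival processes, the symbols, the $G_t$ and $U$ are mutually independent.

A *policy* chooses the word at time $t$ as any function of $U$, of $G_1,\dots,G_{t-1}$, and of the times, origins and values of all arrivals so far. From $U$ and $Y^t=(Y_1,\dots,Y_t)$, the receiver delivers an initial segment of each sensor's sequence. Almost surely, every delivered symbol must have arrived and must be correct. No packet format is assumed.

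Let $B_t$ be the number of symbols that have arrived but are undelivered at time $t$. Following Little's law, we define the mean delay as $D=\langle B\rangle/\lambda$. Its infimum over all policies is $D^*$.

Throughout, $N,L,\alpha,r_0$ are fixed and $\epsilon\to0$, while $M$ and $\pi$ may depend on $\epsilon$. To prove a uniform limit, it suffices to treat sequences along which $c_\epsilon\to c\in[0,\infty]$. We fix such a sequence.

For $0<c<\infty$, let $m_c$ be the mean of the density on $(0,\infty)$ proportional to $\exp[-2(x+c/x)/\sigma^2]$. The substitution $x=\sqrt c\,e^y$ gives

$$
m_c=\sqrt c\,\frac{K_2(z)}{K_1(z)}=\frac{\sigma^2}{2}\cdot\frac{zK_2(z)}{2K_1(z)},\qquad z=\frac{4\sqrt c}{\sigma^2}. \tag{2}
$$

Thus $m_c\to m_0:=\sigma^2/2$ as $c\to0$, and $m_c\sim\sqrt c$ as $c\to\infty$. Formula (1) says that $\epsilon\lambda D^*/m_{c_\epsilon}\to1$.

## III. Delay Terms under an Arbitrary Policy

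### A. Queuing dynamics

The net input $\xi_t=a_t-G_tL/N$ has mean $-\epsilon$ and variance $\sigma^2-\epsilon$. We first consider a queue with this input and an overhead that depends on the queue length.

Call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is Lipschitz and nonincreasing with $f(\infty)<1$. Let $m(f)$ be the mean of the density

$$
\rho_f(x)\propto\exp\Big[-\frac2{\sigma^2}\int_1^x(1-f(y))\,dy\Big],\qquad x\ge0. \tag{3}
$$

**Lemma 3.1.** *Fix an admissible $f$ and a constant $C$. Let $a_t,G_t,V_t,h_t$ be adapted to a filtration $(\mathcal F_t)$, with $(a_t,G_t)$ independent of $\mathcal F_{t-1}$. Suppose that $V_0=0$, that $0\le h_t\le C(1+a_t)$, that $|\mathbb E[h_t|\mathcal F_{t-1}]-f(\epsilon V_{t-1})|\le C\epsilon$, and that*

$$
V_t\ge[V_{t-1}+\xi_t+\epsilon h_t]^+. \tag{4}
$$

*Then $\liminf_{\epsilon\to0}\epsilon\langle V\rangle\ge m(f)$. If (4) holds with equality, then $\epsilon\langle V\rangle\to m(f)$.*

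**Proof.** See Appendix.

For $0<c<\infty$ and small $\eta>0$ we use the admissible functions

$$
f_\eta^-(x)=\frac{(1-2\eta)c}{(x+\eta)^2},\qquad f_\eta^+(x)=\frac{c}{[x]_\eta^2}+3\eta,
$$

where $[x]_\eta=\min\{\max\{x,\eta\},1/\eta\}$. Both converge to $c/x^2$ locally uniformly on $(0,\infty)$. For both, the right side of (3) is at most a constant times $e^{-x/\sigma^2}$. Dominated convergence gives

$$
m(f_\eta^\pm)\to m_c\qquad(\eta\to0). \tag{5}
$$

### B. The receiver's uncertainty as a workload

Fix a policy with finite delay. Let $\mathcal F_t$ be generated by $U$, by $G_1,\dots,G_t$, and by the arrival times of the merged process up to $t$. It contains neither the origins nor the values of the symbols.

In Sections III-B and III-C, entropies and informations are computed for a fixed realization of $U$, the $G_t$ and the merged arrival times. The origins are then i.i.d. with law $\pi$. Let $S$ be the array of symbols, with one row per sensor. Each row may be truncated at any length that is at least $A(t)$, so all entropies are finite.

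With $\mathbf A(t)=(A_k(t))_k$, define the $\mathcal F_t$-measurable quantity

$$
W_t=A(t)-\frac1bI(S;Y^t)+\frac1bH(\mathbf A(t)\mid S,Y^t). \tag{6}
$$

Given $\mathbf A(t)$, the symbols that have not arrived are independent of $Y^t$ and the arrived symbols jointly. Hence $I(S;Y^t)\le I(S;Y^t|\mathbf A(t))\le bA(t)$, and $W_t\ge0$.

The delivered symbols are determined by $Y^t$, so the first two terms of (6) sum to at most $\mathbb E[B_t|\mathcal F_t]$. The entropy in the last term is at most the sum of the entropies of the $M$ individual backlogs. Comparison with a geometric law shows that $H(X)/b\le\eta\,\mathbb EX+C_\eta$ for any nonnegative integer variable $X$. Therefore

$$
W_t\le(1+\eta)\,\mathbb E[B_t|\mathcal F_t]+C_\eta M. \tag{7}
$$

It thus suffices to bound $\langle W\rangle$ from below. Receiving $Y_t$ lowers (6) by

$$
\frac1bI(S,\mathbf A(t);Y_t\mid Y^{t-1})\le G_tL/N. \tag{8}
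$$

### C. Header cost of an arrival

Consider one arrival. Let $\mathbf A$ be the vector of counts just before it, $Y$ the outputs received so far, and $J$ its origin. Write $e_J$ for the $J$th unit vector. Since $J$ is independent of $(\mathbf A,S,Y)$, the arrival raises (6) by

$$
1+\frac1b\big[H(\mathbf A+e_J|S,Y)-H(\mathbf A|S,Y)\big]=1+\frac1bI(J;\mathbf A+e_J\mid S,Y). \tag{9}
$$

The first term is the payload. The second is the unavoidable header, and the next result bounds it.

**Proposition 3.2.** *For every $\eta\in(0,1)$ there are $d_0$ and $M_0$, depending only on $\eta$ and $r_0$, with the following property. If $M\ge M_0$ and $v=\sum_kA_k-I(S;Y)/b$, then*

$$
\frac1bI(J;\mathbf A+e_J\mid S,Y)\ \ge\ r(v):=\frac{(1-\eta)\,\kappa M_e^2}{b\,(v+d_0M)^2}.
$$

**Proof.** See Appendix.

**Remark.** The quantity $v$ measures payload information that has not been sent, rather than symbols that have not been delivered. Sending coded symbols early lowers $v$ and so raises the header bound.

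### D. Expected delay

Suppose an arrival in slot $t$ is preceded by $i$ others in the same slot. Then $v\le W_{t-1}+i$ just before it. For $M\ge M_0$, equations (8) and (9) and Proposition 3.2 give

$$
W_t\ge\Big[W_{t-1}+\xi_t+\sum_{i=0}^{a_t-1}r(W_{t-1}+i)\Big]^+. \tag{10}
$$

For every $M$, (10) holds with the sum omitted. There are three cases.

*Case $c=0$.* Lemma 3.1 with $f=0$ gives $\liminf\epsilon\langle W\rangle\ge\sigma^2/2=m_0$.

*Case $0<c<\infty$.* Here $M\to\infty$ and $\epsilon M\to0$. For small $\epsilon$ we therefore have $\lambda r(v)\ge\epsilon f_\eta^-(\epsilon v)$ for all $v\ge0$. Apply Lemma 3.1 with

$$
h_t=\lambda^{-1}\sum_{i<a_t}f_\eta^-\big(\epsilon(W_{t-1}+i)\big).
$$

By (5), $\liminf\epsilon\langle W\rangle\ge m_c$.

*Case $c=\infty$.* By (7), $\mathbb EW_n$ is bounded along some sequence of times $n\to\infty$. Drop the positive part in (10), take expectations, and average over $t\le n$ along this sequence. The function $r$ is convex and decreasing, and $a_t$ is independent of $W_{t-1}$. Jensen's inequality gives $\epsilon\ge\lambda\,r(\langle W\rangle+\lambda/2)$. Thus

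$$
\langle W\rangle\ge M_e\sqrt{(1-\eta)\kappa\lambda/(b\epsilon)}-d_0M-\lambda/2.
$$

Since $\eta$ is arbitrary, $\liminf\epsilon\langle W\rangle/\sqrt{c_\epsilon}\ge1$.

In all three cases $M=o(m_{c_\epsilon}/\epsilon)$. The bounds hold for any sequence of policies, so (7) yields

$$
\liminf_{\epsilon\to0}\ \epsilon\lambda D^*/m_{c_\epsilon}\ge1. \tag{11}
$$

## IV. Optimal Packetization Policy

**Theorem 4.1.** *In the model of Section II, fix $N,L,\alpha$ and $r_0$. As $\epsilon\to0$,*

$$
D^*=(1+o(1))\,\frac{\sigma^2}{2\mu\epsilon}\cdot\frac{zK_2(z)}{2K_1(z)},\qquad z=\frac{4\sqrt{c_\epsilon}}{\sigma^2},
$$

*uniformly over all $M\ge1$ and all shares with $\max_k\pi_k\le r_0\min_k\pi_k$.*

In view of (11), it remains to construct policies. Sections IV-A to IV-D treat $0<c<\infty$, where $\epsilon\asymp M^{-2}$. Section IV-E deduces the other two cases.

Fix a small $\eta>0$. Implied constants may depend on $\eta$ and $c$. A quantity is *negligible* if it is $O(M^{-p})$ for every $p$, uniformly in all time and sensor indices.

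### A. Packet formation

Set

$$
T=\lceil M^{11/4}\rceil,\qquad F=\lceil M^{1/3}\rceil,\qquad P=FT,\qquad\Lambda=M^{15/16}.
$$

Interval $j\ge1$ is $((j-1)T,jT]$, and round $i\ge0$ is $(iP,(i+1)P]$. Sensor $k$ has on average $\Delta_k=\lambda\pi_kT\asymp M^{7/4}$ arrivals per interval.

*Padding.* Suppose that a fraction $\theta$ of an interval has elapsed at some integer time. The gateway then appends to stream $k$ the fewest dummy symbols needed to bring its count in that interval up to at least $\theta\Delta_k-\Lambda$. Let $\tilde A_k(t)$ be the padded cumulative count, and $\tilde a_{k,j}$ the padded count in interval $j$. These interval counts are independent, and identically distributed in $j$.

The number of dummies in an interval is bounded by a polynomial in $M$. Since $\Lambda^2/\Delta_k\asymp M^{1/8}$, a Chernoff bound and a union bound show that it is nonzero with negligible probability.

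*Schedules.* At time $jT$ the gateway picks integer reserves $Q_{k,j}\in[0,M^{9/8}]$, as described in Section IV-B. It issues a header that specifies

$$
Z_{k,j}=Q_{k,j-1}+\tilde a_{k,j}-Q_{k,j},\qquad k=1,\dots,M,
$$

where $Q_{k,0}=0$. For large $M$ these numbers are positive. Define a piecewise linear function $R_k$ by $R_k(0)=-2\Lambda$ and

$$
R_k((j+1)T)=\tilde A_k(jT)-Q_{k,j}+\Delta_k-2\Lambda,\qquad j\ge0. \tag{12}
$$

For $j\ge1$, its increment over $[jT,(j+1)T]$ is $Z_{k,j}$. Each header thus determines the $R_k$ over the following interval.

The $n$th symbol of padded stream $k$ is *released* at the first integer time at which $R_k\ge n$. For an integer $t=(j+\theta)T$ with $0\le\theta\le1$, we have

$$
\begin{aligned}
\tilde A_k(t)-R_k(t)={}&(1-\theta)Q_{k,j-1}+\theta Q_{k,j}+2\Lambda\\
&+(1-\theta)(\tilde a_{k,j}-\Delta_k)+\big(\tilde A_k(t)-\tilde A_k(jT)-\theta\Delta_k\big),
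\end{aligned} \tag{13}
$$

with the conventions $Q_{k,-1}=0$ and $\tilde a_{k,0}=\Delta_k$. Padding makes each of the last two terms at least $-\Lambda$. Hence no symbol is released before it arrives. By (12), everything that arrives by time $jT$ is released by time $(j+1)T$.

Released symbols join a single stream in order of release, with ties broken by sensor index. Header $j$ follows the symbols released up to time $jT$. It is self-delimiting and is padded to a multiple of $N$ bits. We call each $N$-bit piece of the stream an *item*. A receiver reading the stream can compute the origin of every symbol from the preceding headers.

### B. Header length

The gateway computes the reference queue

$$
V_t=[V_{t-1}+\xi_t+\epsilon f_\eta^+(\epsilon V_{t-1})]^+,\qquad V_0=0. \tag{14}
$$

In round $i$ it uses the total reserve $v_i=\lfloor[\epsilon V_{iP}]_\eta/\epsilon\rfloor$. Sensor $k$ is assigned the part $d_k=v_i\pi_k^{1/3}/\Sigma\asymp M$.

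**Lemma 4.2.** *For every large $d$ there is a nonnegative integer variable $Q^\circ$ with mean $d$ and $\mathbb P(Q^\circ>x)\le Ce^{-x/d}$, where $C$ is an absolute constant, such that*

$$
H(Q^\circ+a)-H(Q^\circ)\le(\kappa+o(1))\,\Delta/d^2
$$

*for every independent Poisson variable $a$ with mean $\Delta$. The term $o(1)$ depends only on $d$.*

**Proof.** See Appendix.

Let $p_k$ be the law of $Q=\min\{Q^\circ,\lfloor M^{9/8}\rfloor\}$ for $d=d_k$. Let $\nu_k$ be the law of a padded count $\tilde a$ of sensor $k$, taken independent of $Q^\circ$, and let $a$ be the corresponding unpadded count. Then

$$
H(Q+\tilde a)-H(Q)\le H(Q^\circ+a)-H(Q^\circ)+2H(Q^\circ-Q)+H(\tilde a-a). \tag{15}
$$

The last two entropies are negligible, because they belong to nonnegative integer variables with negligible means.

*The first header of a round.* The gateway draws fresh independent reserves $Q_{k,j}\sim p_k$. It writes $v_i$ and all the $Z_{k,j}$ explicitly, using $O(\log(n+2))$ bits for an integer $n$.

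*The remaining headers.* Let $X_k=Q_{k,j-1}+\tilde a_{k,j}$. Independently over $k$, the gateway draws $(Q_{k,j},Z_{k,j})$ from $p_k\otimes\nu_k$ conditioned on having sum $X_k$.

Condition on the history at the start of the round. By induction, the reserves after each header have law $\prod_kp_k$. Hence, for each header after the first, $I(X_k;Z_{k,j})$ equals the left side of (15). Summing over $k$ gives, for the vectors $X$ and $Z$,

$$
I(X;Z)\le(\kappa+o(1))\sum_k\frac{\Delta_k}{d_k^2}=(\kappa+o(1))\frac{\lambda TM_e^2}{v_i^2}. \tag{16}
$$

We now use the strong functional representation lemma [12] in the following form. Let $X,Z$ be discrete with $I(X;Z)=I_2<\infty$ bits. Using shared randomness independent of $X$, an encoder that sees $X$ can generate $Z$ with the prescribed conditional law and describe it by a prefix code of mean length at most $I_2+\log_2(I_2+1)+5$ bits.

The gateway generates $Z$ in this way, with fresh shared randomness for each header. It sends this description or the explicit one, whichever is shorter, together with one bit indicating the choice.

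Let $H_i$ be the number of header items in round $i$. The first header has mean length $O(M\log M)$, and the logarithmic terms total $O(F\log M)$. Both are $o(\epsilon P)$, because $\epsilon P\asymp M^{13/12}$. Write $\mathbb E_i$ for expectation given the history at time $iP$. From (16) and the explicit description we obtain, uniformly in that history,

$$
\mathbb E_iH_i\le\epsilon P\Big(\frac{c}{[\epsilon V_{iP}]_\eta^2}+o(1)\Big),\qquad\mathbb E_iH_i^2=O(F^2M^2\log^2M). \tag{17}
$$

### C. Framing and retransmission

The receiver must also recognize dummies and idle periods. Cut the stream into *cells* of $\ell=ML$ items. A *block* is a string of $\ell N$ bits, which is a whole number of link words. Each word is repeated until it is received.

Every cell has its own *flag*, a uniformly random block known to both ends. Whenever the link becomes free, the gateway acts as follows.

1. If the next cell has not been fully released, it sends that cell's flag and then a block meaning "idle".
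2. If the cell is complete and either contains a dummy or equals its flag, it sends four blocks: the flag, a block meaning "exception", the positions of the dummies, and the cell.
3. Otherwise it sends the cell.

This format is uniquely decodable, so the policy makes no errors.

The stream does not depend on the flags. The events that cells equal their flags are therefore independent, have probability $2^{-\ell N}$, and are independent of the stream and the erasures. In the history used for $\mathbb E_i$, the flags enter only through these events, for the cells already begun.

### D. Expected waiting time

Let $\mathrm{Hold}(s)$ be the number of padded symbols that have arrived but are unreleased at time $s$. Fix $t$, and let $s<t$ be the last time at which action 1 was chosen. Such a time exists, since action 1 is chosen at time $0$.

At time $s$, fewer than $\ell$ released items are unsent. Over $(s,t]$ the link carries the equivalent of $(L/N)\sum_{s<y\le t}G_y$ items. Of this amount, at most $2\ell$ goes to idling, at most $4\ell$ to an unfinished cell, and $3\ell$ extra to each exceptional cell. Hence

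$$
\begin{aligned}
B_t\le{}&\mathrm{Hold}(s)+\sum_{s<y\le t}\xi_y+7\ell+\#\{\text{header items and dummies created in }(s,t]\}\\
&+3\ell\,\#\{\text{exceptional cells begun in }(s,t]\}.
\end{aligned} \tag{18}
$$

Apart from the first cell, any dummy in these cells was released after $s$, and so was created after $s-2T$. On the other hand, (14) gives

$$
V_t\ge V_s+\sum_{s<y\le t}\xi_y+\epsilon\sum_{s\le y<t}f_\eta^+(\epsilon V_y). \tag{19}
$$

To compare these bounds, define three quantities for round $i$:

- The overhead $\Omega_i$ is $H_i$, plus $3\ell+1$ for each dummy created in the round, plus $3\ell$ for each cell begun in the round that equals its flag.
- The allowance is $\Pi_i=\epsilon\sum_{iP\le y<(i+1)P}f_\eta^+(\epsilon V_y)=O(\epsilon P)$.
- The excess reserve is $\Gamma_i=\max_{iP\le y<(i+1)P}(\mathrm{Hold}(y)-V_y)^+$.

Put $\tau=\eta\epsilon P$, and let $E_i=[E_{i-1}+\Omega_i-\Pi_i+\tau]^+$ with $E_{-1}=0$. Subtracting (19) from (18) gives, for $t$ in round $n$,

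$$
B_t-V_t\le\max_{0\le i\le n}\big[\Gamma_i-\tau(n-i)\big]+E_n+O(\epsilon P+\ell). \tag{20}
$$

The last term is $o(1/\epsilon)$. We bound the other two in turn.

*Accumulated overhead.* Over two consecutive rounds, the oscillation of $V$ is at most twice the largest absolute partial sum of the $\xi_y$ in those rounds, plus $O(\epsilon P)$. Since $P\asymp M^{37/12}$, Bernstein's inequality shows that this is at most $M^{15/8}=o(1/\epsilon)$, except with negligible probability. This holds whatever the initial value of $V$. As $f_\eta^+$ is Lipschitz,

$$
\mathbb E_i\Pi_i\ge\epsilon P\big(f_\eta^+(\epsilon V_{iP})-o(1)\big).
$$

At most $P$ cells are begun in a round, so $\Omega_i-H_i$ has negligible conditional moments. By (17), the increment $\zeta_i=\Omega_i-\Pi_i+\tau$ satisfies, for large $M$,

$$
\mathbb E_i\zeta_i\le-\tau,\qquad\mathbb E\zeta_i^2=O(M^{8/3}\log^2M).
$$

Consequently $\mathbb EE_i^2\le\mathbb EE_{i-1}^2-2\tau\,\mathbb EE_{i-1}+\mathbb E\zeta_i^2$. Summing over $i$ gives

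$$
\langle E\rangle=O(M^{19/12}\log^2M)=o(1/\epsilon). \tag{21}
$$

*Excess reserve.* Given the history at the start of round $i$, the reserves chosen at any one of its headers are independent. They lie in $[0,M^{9/8}]$ and have total mean at most $v_i\le V_{iP}+\eta/\epsilon$. By Hoeffding's inequality, their sum exceeds $v_i+M^{15/8}$ with negligible probability.

Now sum (13) over $k$. The reserves appearing there were chosen in the current or the previous round. The last two terms total at most $M^{15/8}$, except with negligible probability. Rounding the $R_k$ adds at most $M$. Together with the oscillation bound for $V$, this shows that

$$
\Gamma_i'=(\Gamma_i-\eta/\epsilon-4M\Lambda)^+
$$

is nonzero with negligible probability. By (13), its moments are polynomially bounded, so by Cauchy–Schwarz they are negligible. Hence

$$
\mathbb E\max_{i\le n}\big[\Gamma_i'-\tau(n-i)\big]^+\le\mathbb E\Gamma_n'+\sum_{j=1}^{n}\frac{\mathbb E(\Gamma'_{n-j})^3}{(\tau j)^2}=o(1). \tag{22}
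$$

Finally, $M\Lambda=M^{31/16}=o(1/\epsilon)$. Combining (20)–(22) with Lemma 3.1 gives

$$
\limsup\epsilon\langle B\rangle\le m(f_\eta^+)+\eta.
$$

Letting $\eta\to0$ and using (5) proves Theorem 4.1 for $0<c<\infty$.

### E. Few sensors and many sensors

*Case $c=0$.* Fix $\gamma>0$, and let $n=\lfloor\sqrt{\gamma/c_\epsilon}\rfloor$. Split each sensor into $n$ virtual sensors by assigning its arrivals to them uniformly at random. This multiplies $M_e$ by $n$, so the new header load parameter tends to $\gamma$.

Run the policy above on the virtual sensors, with one change. Whenever a virtual sensor releases a symbol that is not a dummy, send the oldest unreleased symbol of its parent sensor. This preserves the order within each real stream and leaves the analysis unchanged. Hence $\limsup\epsilon\lambda D^*\le m_\gamma$, which tends to $m_0$ as $\gamma\to0$.

*Case $c=\infty$.* Fix $\gamma>0$, and let $n=\lfloor\sqrt{c_\epsilon/\gamma}\rfloor$. Sort the sensors by rate and deal them cyclically into $n$ groups. The group sizes are of order $\epsilon^{-1/2}$. Uniformly over groups, the total share is therefore $(1+o(1))/n$, and the sum of the $\pi_k^{1/3}$ is $(1+o(1))\Sigma/n$. After its shares are normalized, each group has effective size $(1+o(1))M_e/n$.

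Give a group with total share $q$ virtual slots at times $1/q,2/q,\dots$. It receives $\lambda$ arrivals per virtual slot on average. It is thus a copy of our model with the same $\epsilon$ and with header load parameter tending to $\gamma$.

By time $t$, the groups together have had between $t-n$ and $t$ virtual slots. The $j$th virtual slot therefore lies in $[j,j+n]$. It can be executed in real slot $j+n$, at most $n$ slots late. It follows that

$$
\lambda D^*\le n\,(m_\gamma+o(1))/\epsilon+O(n).
$$

Hence $\limsup\epsilon\lambda D^*/\sqrt{c_\epsilon}\le m_\gamma/\sqrt\gamma$, which tends to $1$ as $\gamma\to\infty$. This completes the proof of Theorem 4.1. ∎

## V. Numerical Results

By the Bessel recurrence, the factor that multiplies Kingman's formula equals $1+zK_0(z)/(2K_1(z))$. Table II evaluates this limiting factor. The entries are not simulation results.

**Table II. Minimal delay relative to Kingman's formula.**

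| $z$ | 0.1 | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| Factor | 1.01 | 1.14 | 1.35 | 1.81 | 3.28 | 5.77 |

The factor exceeds $1$ for every $z>0$, tends to $1$ as $z\to0$, and grows like $z/2$. Kingman's formula is therefore asymptotically attainable if and only if $M\sqrt\epsilon\to0$. When $M\sqrt\epsilon\to\infty$,

$$
D^*\sim M_e\sqrt{\frac{\kappa}{\mu\epsilon N\ln2}}.
$$

For equal rates, Gallager's bound [3] on the header information would imply only a delay of order $M\ln(1/\epsilon)$.

For comparison, apply the timer policy of [1] to each of $M$ equal-rate sensors on our link. Let the interval be $T_0$, with a fixed header of $H_0\ge1$ bits per nonempty packet. Stability requires

$$
\frac{H_0M}{NT_0}\big(1-e^{-\lambda T_0/M}\big)\le\epsilon.
$$

The packet formation delay $T_0/2$ is then at least $(1-o(1))H_0M/(2N\epsilon)$. However the timer is tuned, this exceeds $D^*$ by a factor of order at least $\min\{M,\epsilon^{-1/2}\}$.

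## VI. Concluding Remarks

We have found the minimal heavy-traffic delay for Poisson sensors with comparable rates that share an ARQ link, with all protocol information counted. The answer is the stationary mean of a diffusion whose drift at backlog $v$ is $\kappa\mu M_e^2/(bv^2)-\epsilon$. In the regime where headers and queuing both matter, the matching policy keeps nearly all of its backlog unreleased. It divides this reserve among the sensors in proportion to the cube roots of their rates.

The result is asymptotic, and no rate of convergence is proved. The policy uses shared randomness, and its header encoder is not claimed to be efficient. Word length and error detection are treated as part of the link. Coding directly over a bit-error channel, unbounded ratios of sensor rates, and the energy criterion of [1] are not covered.

## Appendix

**Proof of Lemma 3.1.** Let $g(x)=\min\{x,R\}$ with $R\in(0,\infty]$, and let $\bar g=\int g\rho_f$. Define $\phi(0)=0$ and

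$$
\phi'(x)=\frac{2}{\sigma^2\rho_f(x)}\int_x^\infty(g(y)-\bar g)\rho_f(y)\,dy,\qquad x\ge0.
$$

Then $\phi'(0)=0$, and $\phi'\ge0$ because $g$ is nondecreasing. Differentiation gives

$$
\tfrac12\sigma^2\phi''-(1-f)\phi'=\bar g-g. \tag{23}
$$

For $y\ge x$ we have $\rho_f(y)/\rho_f(x)\le C_1e^{-C_2(y-x)}$ with positive constants $C_1,C_2$. Hence $\phi'=O(1+x)$, and $\phi'$ is bounded when $R<\infty$. By (23), both $\phi''$ and its local Lipschitz constant are $O(1+x)$. Extend $\phi$ to $x<0$ by $\phi(x)=\phi''(0)x^2/2$, noting that $\phi''(0)>0$.

Put $x_t=\epsilon V_t$ and $y_t=x_{t-1}+\epsilon\xi_t+\epsilon^2h_t$. Taylor's formula and (23) give

$$
\mathbb E[\phi(y_t)|\mathcal F_{t-1}]-\phi(x_{t-1})=\epsilon^2\big[\bar g-g(x_{t-1})+O(\epsilon(1+x_{t-1}))\big]. \tag{24}
$$

For the lower bound, take $R<\infty$. We may assume $\langle x\rangle<\infty$. Choose $n\to\infty$ along a sequence on which $\mathbb Ex_n$ is bounded, so that $\mathbb E\phi(x_n)$ is bounded too. Since $x_t\ge y_t^+$,

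$$
\phi(x_t)\ge\phi(y_t)-\tfrac12\phi''(0)(y_t^-)^2.
$$

We have $y_t^-\le\epsilon L/N$. Summing $x_t\ge y_t+y_t^-$ gives $\sum_{t\le n}\mathbb Ey_t^-\le\mathbb Ex_n+n\epsilon^2$. The limiting average of $\mathbb E(y_t^-)^2$ is therefore $O(\epsilon^3)$. Averaging (24) and using $g(x)\le x$ gives

$$
(1+O(\epsilon))\langle x\rangle\ge\bar g-O(\epsilon).
$$

Let $\epsilon\to0$ and then $R\to\infty$.

If (4) is an equality, take $R=\infty$. Then $0\le\phi(x_t)\le\phi(y_t)$. Averaging (24) gives $(1-O(\epsilon))\langle x\rangle\le m(f)+O(\epsilon)$. ∎

**Proof of Proposition 3.2.**

*Step 1: information about values shows that symbols have arrived.* Let $S_k$ be row $k$ of $S$, and define

$$
\iota_k=\ln\frac{\mathbb P(S_k\mid Y,S_1,\dots,S_{k-1})}{\mathbb P(S_k)}.
$$

The rows are independent, so $\sum_k\mathbb E\iota_k=I(S;Y)$.

Given $A_k=j$, the entries of $S_k$ after the $j$th are uniform. They are jointly independent of $Y$, the other rows and the first $j$ entries. Thus, for every string $x$,

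$$
\mathbb P(A_k=j,\,S_k=x\mid Y,S_1,\dots,S_{k-1})\le e^{bj}\,\mathbb P(S_k=x).
$$

It follows that $\mathbb P(A_k=j\mid Y,S_1,\dots,S_k)\le e^{bj-\iota_k}$. Put $Q_k=A_k-\lfloor\iota_k/b\rfloor$. Since $e^b\ge2$,

$$
\mathbb P(Q_k\le-j)\le2^{1-j}\quad(j=0,1,\dots),\qquad\sum_k\mathbb EQ_k\le v+M. \tag{25}
$$

The vector $Q'=Q+e_J$ is a function of $(\mathbf A+e_J,S,Y)$, and $J$ is independent of $(S,Y)$. Hence $I(J;\mathbf A+e_J|S,Y)\ge I(J;Q')$.

*Step 2: a variational bound.* Let $w_k$ be positive functions on the integers, bounded away from $0$ and $\infty$. Compare the posterior law of $J$ given $Q'$ with the law proportional to $\pi_kw_k(Q_k')$. Nonnegativity of relative entropy, the inequality $\ln x\le x-1$, and the independence of $J$ and $Q$ give

$$
\begin{aligned}
I(J;Q')&\ge\mathbb E\ln\frac{w_J(Q_J')}{\sum_k\pi_kw_k(Q_k')}\\
&\ge\sum_k\pi_k\,\mathbb E\big[\ln w_k(Q_k+1)+1-w_k(Q_k)\big]-\sum_k\pi_k^2\,\mathbb E\big[w_k(Q_k+1)-w_k(Q_k)\big].
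\end{aligned} \tag{26}
$$

*Step 3: choice of the weights.* Fix a small $\beta>0$. For $x\ge-\beta$, let

$$
u(x)=-2\,\frac{\mathrm{Ai}'(x-\omega+2\beta)}{\mathrm{Ai}(x-\omega+2\beta)}.
$$

The Airy equation gives $u'-u^2/2=2(\omega-2\beta-x)$. Since $u(x)=O(\sqrt x)$ at infinity, there is an $x_1>0$ with $u'(x_1)\le2\beta$. Keep $u$ on $[-\beta,x_1]$ and extend it continuously by constants on both sides. The resulting function is bounded and Lipschitz, and

$$
u'(x)-\tfrac12u(x)^2\ge2(\omega-3\beta-x)\qquad\text{for almost every }x\ge-\beta.
$$

Let $v'=v+d_0M$ with $d_0\ge1$, and set

$$
s=\frac{3v'}{2\omega\Sigma},\qquad s_k=s\,\pi_k^{1/3},\qquad w_k(q)=\exp\big[u(q/s_k)/s_k\big].
$$

Because $v\ge0$, we have $s_k\ge3d_0/(2\omega r_0^{1/3})$. Expanding the exponential gives

$$
\ln w_k(q+1)+1-w_k(q)=\frac1{s_k}\int_{q/s_k}^{(q+1)/s_k}\big(u'-\tfrac12u^2\big)\,dx+O(s_k^{-3}),
$$

with constants depending only on $\beta$. For $q\ge-\beta s_k$, this is at least

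$$
2s_k^{-2}(\omega-3\beta-q/s_k)-O(s_k^{-3}).
$$

By the tail bound in (25), the values $q<-\beta s_k$ cost only a further $O(s_k^{-3})$ in expectation. Also $w_k(q+1)-w_k(q)=O(s_k^{-2})$ and $\pi_k\le r_0/M$. For $d_0$ and $M_0$ large enough, (25) and (26) therefore give

$$
I(J;Q')\ge\frac{2\Sigma}{s^2}(\omega-4\beta)-\frac{2v'}{s^3}=\Big(1-\frac{12\beta}\omega\Big)\frac{\kappa M_e^2}{v'^2}.
$$

Taking $\beta=\eta\omega/12$ completes the proof. ∎

**Proof of Lemma 4.2.** Let $\psi$ be the positive multiple of $\mathrm{Ai}(x-\omega)$ with $\int_0^\infty\psi^2=1$. Then $\psi(0)=0$, $\psi>0$ on $(0,\infty)$, and $\psi''=(x-\omega)\psi$. Both $\psi$ and $\psi'$ decay faster than any exponential, and $-\psi'/\psi\le C(1+x)$ [13]. Multiplying the differential equation by $\psi$ and by $x\psi'$, and integrating, gives

$$
\int_0^\infty\psi'^2=\frac\omega3,\qquad\int_0^\infty x\psi^2=\frac{2\omega}3.
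$$

Let $Q^\circ$ have the law $p_n\propto\psi((n+1)/s)^2$ for $n\ge0$. Its mean is continuous in $s$ and asymptotic to $2\omega s/3$. Choose $s\sim3d/(2\omega)$ so that the mean equals $d$. The tail bound follows from the decay of $\psi$.

Put $t_n=\sqrt{p_{n+1}/p_n}$ and

$$
\Phi=\sum_np_n\ln\frac{p_n}{p_{n+1}}=p_0+\sum_np_n\,(t_n^2-1-2\ln t_n).
$$

The inequality $t-1-\ln t\le(t-1)^2/(2\min\{t,1\})$ gives

$$
\Phi\le p_0+\sum_n\big(\sqrt{p_{n+1}}-\sqrt{p_n}\big)^2\big(1+\max\{1,1/t_n\}\big).
$$

Here $p_0=O(s^{-3})$ and $1/t_n\le\exp[C(1+(n+2)/s)/s]$. By dominated convergence, $\limsup s^2\Phi\le2\int\psi'^2=2\omega/3$. Therefore $\Phi\le(\kappa+o(1))/d^2$.

It remains to show that $H(Q^\circ+a)-H(Q^\circ)\le\Delta\Phi$. Write $a=a^{(1)}+\dots+a^{(n)}$ as a sum of independent Poisson variables with mean $\Delta/n$. Adding $a^{(i)}$ increases the entropy by $I(a^{(i)};Q^\circ+a^{(1)}+\dots+a^{(i)})$. By data processing, this is at most $I(a^{(1)};Q^\circ+a^{(1)})$. Bounding this information by the average relative entropy to the law of $Q^\circ$ gives

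$$
H(Q^\circ+a)-H(Q^\circ)\le n\sum_{j\ge1}\mathbb P(a^{(1)}=j)\sum_qp_q\ln\frac{p_q}{p_{q+j}}.
$$

For fixed $s$, the inner sum is $O(j^2)$, and it equals $\Phi$ when $j=1$. The right side thus tends to $\Delta\Phi$ as $n\to\infty$. ∎

## References

[1] A. Razi, F. Afghah and A. Abedi, "Channel-adaptive packetization policy for minimal latency and maximal energy efficiency," arXiv:1511.06344, 2015.

[2] J. F. C. Kingman, "The single server queue in heavy traffic," *Proc. Cambridge Philos. Soc.*, vol. 57, 1961.

[3] R. G. Gallager, "Basic limits on protocol information in data communication networks," *IEEE Trans. Inf. Theory*, vol. 22, no. 4, 1976.

[4] C. E. Rohrs, "A lower bound to protocol information in data networks," MIT Report ESL-TH-825, 1978.

[5] P. A. Humblet, "Source coding for communication concentrators," MIT Report ESL-R-798, 1978.

[6] A. Ephremides and B. Hajek, "Information theory and communication networks: An unconsummated union," *IEEE Trans. Inf. Theory*, vol. 44, no. 6, 1998.

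[7] V. Chandar, A. Tchamkerten and D. Tse, "Asynchronous capacity per unit cost," arXiv:1007.4872, 2010.

[8] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126, 2016.

[9] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," arXiv:1909.01317, 2019.

[10] E. U. Atay, V. Chandrasekaran and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[11] P. J. Burke, "The output of a queuing system," *Oper. Res.*, vol. 4, no. 6, 1956.

[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[13] O. Vallée and M. Soares, *Airy Functions and Applications to Physics*. Imperial College Press, 2004.

[14] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[15] A. Braverman and J. G. Dai, "Stein's method for steady-state diffusion approximations of M/Ph/n+M systems," *Ann. Appl. Probab.*, vol. 27, no. 1, 2017.
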